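# Autonomous exploration in non-stationary CMPs at a cost per change independent of the size of the environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning to navigate in a controlled Markov process (CMP) whose transition probabilities change $F$ times. Existing guarantees charge every change at least the price of exploring the whole environment again. We replace the size of the environment in this price by the *rank* $d$, the dimension of the linear span of the transition kernels that occur. For radius $L$ and accuracy $\epsilon$, our algorithm has $\tilde O(Fd^2L^2/\epsilon^2)$ exploration steps, plus a polynomial term that does not depend on $F$. It knows neither the span, nor $d$, nor the change times. No environment has to recur, or to last long enough to be explored. Lower bounds show that the dependence on $F$, $L$ and $\epsilon$ is optimal up to logarithms, and that the cost per change must grow at least linearly with $d$.

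## 1 Introduction

An agent that lives long in a changing world should get better at coping with change. Its world may be huge, but the ways in which that world changes are often few: doors open, a motor weakens, the wind turns. An experienced agent should have learned where to look, and should infer the rest from what it sees there. We prove that this is possible without any prior knowledge of how the world changes.

We work in the autonomous exploration model of Lim and Auer (2012). The agent must find the states that are incrementally reachable in $L$ steps, and a policy reaching each of them in $(1+\epsilon)L$ steps. For a stationary environment with $S$ such states and $A$ actions, the original bound was improved by Tarbouriech et al. (2020), Cai et al. (2022) and Chen et al. (2023). Cai et al. also showed that $\Omega(LSA/\epsilon^2)$ steps are necessary. Gajane, Ortner, Auer and Szepesvári (2019) introduced the non-stationary problem and the count of *exploration steps*, at which the agent's knowledge is inadequate. They state a bound of order $(FSAL^3/\epsilon^3)^2$ for an algorithm that rebuilds from scratch, and leave lower bounds open. Even with a perfect stationary subroutine, each rebuild costs $\Omega(LSA/\epsilon^2)$ in the worst case.

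We show that if the kernels span an unknown $d$-dimensional space, then the amortized cost of a change is $\tilde O(d^2L^2/\epsilon^2)$, with no factor of $S$ or $A$. In the long run, the agent is therefore competent most of the time even if the environment changes long before every state can be visited once. We also show that the factor $L^2/\epsilon^2$ is necessary already for $d=2$, on instances where an agent that knew the possible kernels would pay only $\tilde O(L/\epsilon^2)$.

The closest earlier results concern lifelong learning, where task boundaries are announced. Brunskill and Li (2015) reduce the cost per task for a finite set of well-separated MDPs, provided each task is long enough to explore fully. Balcan et al. (2015) and Wang et al. (2025) learn a shared representation for supervised tasks, from which the learner may request as much data as it needs. Duong et al. (2024, 2026) treat linear bandits in an unknown subspace, and their bounds retain a cost per task that is quadratic in the ambient dimension. Modi et al. (2020) learn a stationary linear combination of *known* kernels. In our setting there are no announced boundaries and no long tasks, and the part of the environment that can be observed changes with the environment.

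## 2 Problem Setting

The state space $\mathcal S$ is countable, and the action set $\mathcal A$ has $A$ elements. We write $i=(s,a)$ for a state-action pair. At time $t$ the next state is drawn from $P_t(\cdot\mid i)$. The kernels $P_1,P_2,\dots$ are unknown and fixed in advance. The learner is given a start state $s_0$, a radius $L\ge1$, an accuracy $\epsilon\in(0,1]$ and a confidence parameter $\delta\in(0,1)$.

**Assumption 1.** A known action RESET leads from every state to $s_0$ at all times.

A *policy on* $K\subseteq\mathcal S$ plays RESET outside $K$. Let $\tau_P(s\mid\pi)$ be the expected time that $\pi$ needs to reach $s$ from $s_0$ under a fixed kernel $P$.

**Definition 1 ($\mathcal S^\to_L$).** The set $\mathcal S^\to_L(P)$ consists of the states occurring in some sequence $s_0,s_1,\dots,s_n$ in which every $s_j$, $j\ge1$, has a policy $\pi$ on $\{s_0,\dots,s_{j-1}\}$ with $\tau_P(s_j\mid\pi)\le L$.

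This finite set is the one that Lim and Auer (2012) define through partial orders; see Chen et al. (2023, Lemma 1).

**Definition 2 (Exploration steps; Gajane et al., 2019).** Before each step, the learner holds a set $K$ and policies $(\pi_s)_{s\in K}$. Step $t$ is an *exploration step* unless $K\supseteq\mathcal S^\to_L(P_t)$ and $\tau_{P_t}(s\mid\pi_s)\le(1+\epsilon)L$ for all $s\in K$.

**Definition 3 (Changes, rank, size).** For a horizon $T$, let
$$F=1+\#\{2\le t\le T:P_t\ne P_{t-1}\},\qquad d=\dim\operatorname{span}\{P_1,\dots,P_T\},$$
$$\mathcal U=\bigcup_{t\le T}\mathcal S^\to_{(1+\epsilon)L}(P_t),\qquad S=|\mathcal U|.$$

The learner knows none of these quantities. The rank restricts only how the kernels relate to one another; each single kernel may be arbitrary. For example:

- If there are $m$ doors and each pair is affected by at most one of them, then $d\le m+1$, although there are $2^m$ environments.
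- If faulty actuators replace action $a$ by action $b$ with a time-varying probability that is the same in all states, then $d\le A^2$.
- If a wind of varying strength affects all transition probabilities affinely, then $d\le2$.

Throughout, $\tilde O$ hides absolute constants and powers of $\ln(2T/\delta)$.

## 3 Algorithm for autonomous exploration under changes of unknown rank

Our algorithm, LOOKOUT, uses the rounds, building and checking phases, and interleaved streams of Gajane et al. (2019). The difference is that it learns across rounds. A forecaster learns to predict the whole kernel from a few observations. A checker, rewarded for exposing the forecaster's errors as in Schmidhuber (1991), learns which observations to make.

We describe the algorithm for a known horizon $T$ and remove this knowledge in Section 4.5. Set
$$\iota=\lceil10\ln(2T/\delta)\rceil,\quad J=\lceil\log_2T\rceil,\quad \zeta=T^{-8},\quad \eta^2=\frac{\epsilon^2}{1500L\ln(1+3L)}.$$
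The algorithm maintains a finite set $\mathcal X\ni s_0$ of $k$ states. It merges all other states into a symbol $\bot$, and we put $\mathcal Y=\mathcal X\cup\{\bot\}$. For distributions on a finite set, let
$$\operatorname{Aff}(p,q)=\sum_y\sqrt{p(y)q(y)},\qquad \rho(p,q)=\max_E\big|\sqrt{p(E)}-\sqrt{q(E)}\big|.$$

**Frames.** A *frame* is a guess of a basis of the span. Formally, it is a tuple $h=(B_1,\dots,B_D)$ with $1\le D\le T$. Each $B_l$ is an array with entries $B_l(y\mid i)\in[0,1]\cap\zeta\mathbb Z$, for $i\in\mathcal X\times\mathcal A$ and $y\in\mathcal Y$. The prior $\nu$ draws $D$ uniformly and then all entries uniformly. For $\theta\in([-1,1]\cap\zeta\mathbb Z)^D$, define the kernel
$$Q_{h,\theta}(y\mid i)\ \propto\ \max\Big\{\sum_l\theta_lB_l(y\mid i),\,0\Big\}+2D\zeta .$$

**The forecaster.** A *record* at $i$ is an observed successor of the pair $i$. The forecaster applies Bayes' rule to the records it is given, under the following model. The frame $h$ is drawn from $\nu$, and $\theta$ is uniform. Between consecutive records, $\theta$ is redrawn uniformly with probability $1/T$. A record at $i$ has law $Q_{h,\theta}(\cdot\mid i)$.

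Let $\mu_i^n$ be the predictive law of the next $n$ records if all of them are taken at $i$. Take the largest $n\le T$ for which some distribution $p$ on $\mathcal Y$ satisfies
$$\operatorname{Aff}(p^{\otimes n},\mu_i^n)\ge15/16,\tag{1}$$
and let $\hat P(\cdot\mid i)$ be such a $p$. The value $n=1$ always qualifies. For RESET, $\hat P$ uses the known transition instead.

**Checklists.** Suppose $\hat P$ and an ordered set $K\subseteq\mathcal X$ are given. A *test* is $e=(i,E)$ with $i\in K\times\mathcal A$ and $E\subseteq\mathcal Y$. A frame $h$ assigns to it the vector
$$v_e=\frac{\big(B_1(E\mid i),\dots,B_D(E\mid i),\,-\hat P(E\mid i)\big)}{\sqrt{\hat P(E\mid i)}+\eta}\in\mathbb R^{D+1}.$$
Start with the matrix $\Lambda=\frac{\eta^2}{64(D+1)}I$. Scan the tests in the order of their states in $K$, breaking ties in a fixed way. If $v_e^\top\Lambda^{-1}v_e>1$, keep $e$ and add $v_ev_e^\top$ to $\Lambda$. The kept tests form the *checklist* $C(h)$. It is nonempty, since a test with $E=\mathcal Y$ is kept if nothing was kept before it.

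**Probes.** A *slot* consists of $H=\lceil4L\rceil+2$ steps. In a slot for $(s,a)$, the agent resets and follows $\pi_s$ for at most $\lceil4L\rceil$ steps. On reaching $s$, it plays $a$ and records the successor. It plays RESET for the rest of the slot.

A *probe of scale* $z$ at $i$ consists of $64\iota z$ slots for $i$. It is *valid* if it yields at least $16\iota z$ records. In that case, $\tilde p$ denotes the empirical law of the first $16\iota z$ records. The probe *hits* the test $(i,E)$ if it is valid and
$$\Big|\sqrt{\tilde p(E)}-\sqrt{\hat P(E\mid i)}\Big|>\frac1{2\sqrt z}.$$

---

**Figure 1: LOOKOUT**

Set $\mathcal X=\{s_0\}$ and $c(x)=0$ for all states $x$. An *epoch* is a maximal period with fixed $\mathcal X$. At the start of each epoch, restart the forecaster and set $w_j=\nu$ for $j=0,\dots,J$. Then repeat the following round.

**Building phase** (takes no time steps):

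1. Compute $\hat P$ by (1).
2. Start with $K=(s_0)$. While some $s\in\mathcal X\setminus K$ has a policy $\pi$ on $K$ with $\tau_{\hat P}(s\mid\pi)\le(1+\epsilon/2)L$, do the following. Let $\pi_s$ be a stationary policy on $K$ that minimizes the expected time to $s$ under $\hat P$ from every state, and append $s$ to $K$.
3. Hold $K$ and $(\pi_s)$ throughout the round, and compute all checklists.

**Checking phase.** Give slots cyclically to streams $0,\dots,J$ and to a scout. Each of them repeats its trial, and acts on the outcome only when the trial is complete.

4. *Trial of stream $j$.*
   - Draw $h$ with probability proportional to $w_j(h)$, a uniform test $e=(i,E)\in C(h)$, and a uniform pair $i'\in\mathcal X\times\mathcal A$.
   - Run three probes of scale $2^j$: a *guided* and a *spare* probe at $i$, and a *blind* probe at $i'$. The blind probe idles if $i'\notin K\times\mathcal A$.
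   - For every frame $h'$, let $\xi(h')$ be the fraction of tests in $C(h')$ that are located at $i'$ and hit by the blind probe. Multiply $w_j(h')$ by $1+\xi(h')$.
   - If the guided probe hits $e$, give the forecaster the first $16\cdot2^j$ records of the spare probe (none if there are fewer), and end the round.
5. *Trial of the scout.*
   - Run a probe of scale $\lceil L\rceil$ at a uniform pair in $K\times\mathcal A$, without merging states.
   - If it is valid and some $x\notin\mathcal X$ has $\tilde p(x)\ge1/(2L)$, *report* one such $x$ and increase $c(x)$ by one.
   - If now $c(x)\ge|\mathcal X|^4$, add $x$ to $\mathcal X$. This ends the round and the epoch.

Trials that are unfinished at the end of a round are discarded.

---

**Theorem 1.** *For every sequence of kernels and every $T$, with probability at least $1-\delta$, the number of exploration steps of LOOKOUT up to time $T$ is*
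$$\tilde O\left(\frac{F\,d^2L^2}{\epsilon^2}+\Big(\frac{d^3L^3S^2A^2}{\epsilon^2}\Big)^5\right).$$
*If a set of $k$ states containing $\mathcal U$ is known, then taking this set as $\mathcal X$ and letting the scout idle gives*
$$\tilde O\big((F+k^3A^2)\,d^2L^2/\epsilon^2\big).$$
*Both bounds can be attained without knowing $T$.*

**Theorem 2.** *There is a constant $c>0$ such that the following hold for all $L\ge96$, all $\epsilon\in(0,1]$ and every learner.*

*(a) Let $F\ge1$ satisfy $\ln(2F)\le cL/\epsilon^2$. Some environment with at most $L$ states and actions, rank at most $2$, at most $2F+1$ changes and $T\le F^2L^2/\epsilon^2$ causes at least $cFL^2/(\epsilon^2\ln(2F))$ exploration steps with probability at least $1/4$.*

*(b) For every $N$, some environment with at most $L$ states and actions, rank at most $2$ and at most $3$ changes causes at least $N$ exploration steps with probability at least $1/4$, for a suitable horizon.*

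*(c) For all $d\ge2$ and $F\ge1$, some environment with rank at most $d$ and at most $F$ changes causes at least $cFdL/\epsilon^2$ exploration steps in expectation. This holds even if the possible kernels are known.*

In (a), take $F$ to be a large power of $L/\epsilon$. Any fixed polynomial additive term is then negligible, so the factor $FL^2/\epsilon^2$ in Theorem 1 is optimal up to logarithms.

Part (b) shows that some dependence on $T$ is unavoidable, as it is in change detection (Huang and Veeravalli, 2025). In particular, the horizon-free Theorem 2 of Gajane et al. (2019) cannot hold as stated. The proof of their Lemma 4 controls a false alarm in one window, whereas the test is repeated indefinitely.

**Reasons for the design**

- Nothing can certify quickly that a model is correct, since an error might sit at any pair. But the possible errors of $\hat P$ lie in a space of dimension $d+1$, so the right frame has a short checklist that exposes them. A checking phase thus acts as an equivalence query in the sense of Angluin (1988).
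- Tests at unreachable states are useless. Scanning in the order of $K$ ensures that the first error is exposed by tests that can actually be reached. The selection rule comes from online row sampling (Cohen et al., 2016; Woodruff and Yasuda, 2022).
- One blind probe scores all frames at once, as in Exp4 (Auer et al., 2002). Only significant errors are rewarded, so long quiet periods do not erode the weights. Duong et al. (2024) also keep weights on a net of subspaces, and checks at many scales appear in Wei and Luo (2021).
- The redrawing of $\theta$ is the fixed-share device of Herbster and Warmuth (1998). Rule (1) ensures that each exposed error, however small, teaches the forecaster a constant amount.

## 4 Analysis and Proof of Theorem 1

We first show that an accurate model suffices for navigation within $\mathcal X$. We then bound the number of rounds in an epoch. Next we show that the checklist of the true frame exposes every inaccurate model, and that the checker competes with this checklist. Together these facts bound the time spent with an inaccurate model. Finally we account for the growth of $\mathcal X$.

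### 4.1 Preliminaries

We may assume that $T$ exceeds $L$, $1/\eta$ and a large absolute constant. Otherwise $T=O(L/\epsilon)$ and the theorem is trivial. Note that $d\le T$ and $k+1\le T$.

**Order of randomness.** The timetable within a round is fixed, every slot starts with RESET, and a trial affects nothing before it is complete. We may therefore generate all the randomness of a trial at its completion. Given the previously completed trials, it is determined which trial completes next and which time steps it occupies. Conditional expectations refer to this order. A trial is *clean* if $P_t$ is constant from its first to its last step.

**Concentration.** If $\bar p$ is the mean of $n$ independent Bernoulli($p$) variables, then with probability at least $1-2e^{-\iota}$,
$$|\sqrt{\bar p}-\sqrt p|\le\sqrt{\iota/n}.\tag{2}$$
This follows from Chernoff's bound and $\mathrm{kl}(x,p)\ge(\sqrt x-\sqrt p)^2$. Consider a probe of scale $z$ in a clean trial. For the fraction of slots that yield a record, the right side of (2) is at most $1/8$. For $\tilde p(E)$ it equals $1/(4\sqrt z)$. If $\tau_{P_t}(s\mid\pi_s)\le2L$, then each slot yields a record with probability at least $1/2$ by Markov's inequality, so (2) implies that the probe is valid.

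For adapted $X_u\in[0,1]$ with conditional means $\bar X_u$, with probability at least $1-2e^{-\iota}$, all partial sums satisfy
$$\sum X_u\le2\sum\bar X_u+\iota,\qquad \sum\bar X_u\le2\sum X_u+2\iota.\tag{3}$$
Indeed, $\exp\sum(X_u-2\bar X_u)$ and $\exp\sum(\bar X_u/2-X_u)$ are supermartingales.

We invoke (2), (3) and the maximal inequality in Lemma 4 a total of $O(T^2)$ times. All these invocations hold together with probability at least $1-\delta$, and our counting bounds are stated on this event.

**The true frame.** Choose $d$ kernels $P_{t_1},\dots,P_{t_d}$ with maximal absolute determinant in some coordinates of the span. By Cramer's rule, every $P_t$ with $t\le T$ can be written as
$$P_t=\sum_{l=1}^d\theta_lP_{t_l},\qquad|\theta_l|\le1.\tag{4}$$
These kernels are a barycentric spanner (Awerbuch and Kleinberg, 2004). Merging states into $\bot$ preserves (4), and we also write $P_t$ for the merged kernel. In each epoch, let $h^*$ consist of the merged kernels $P_{t_l}$ rounded down to the grid. Then $\ln(1/\nu(h^*))=\tilde O(dk^2A)$.

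**Accuracy.** For a test $e=(i,E)$, let
$$\Delta_e=\Big|\sqrt{P_t(E\mid i)}-\sqrt{\hat P(E\mid i)}\Big|.$$
Step $t$ is *accurate* if $\Delta_e\le\eta$ for all tests.

**Lemma 1.** *Let $P,Q$ be kernels on a finite state set that satisfy Assumption 1. Let $s_0\in K$ and $g\notin K$, and suppose $\rho(P(\cdot\mid i),Q(\cdot\mid i))\le\eta$ for all $i\in K\times\mathcal A$. Let $\pi$ be a stationary policy on $K$ that minimizes the expected time to $g$ under $Q$ from every state, among policies on $K$. If $\tau_Q(g\mid\pi)\le2L$, then $\tau_P(g\mid\pi)\le(1+\epsilon/4)\,\tau_Q(g\mid\pi)$.*

The proof is in Appendix I.

**Lemma 2.**

*(a) If $\Delta_e\le\eta$ for all tests at states preceding $s$ in $K$, then $\tau_{P_t}(s\mid\pi_s)\le(1+\epsilon)L$.*

*(b) If $t$ is accurate, then $K\subseteq\mathcal U$. If $t$ is also an exploration step, then there are $x\in\mathcal S^\to_L(P_t)\setminus\mathcal X$ and $i\in K\times\mathcal A$ with $P_t(x\mid i)\ge1/L$.*

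*Proof.* Merging does not change navigation times to states of $\mathcal X$ for policies on subsets of $\mathcal X$. So (a) follows from Lemma 1 and $(1+\epsilon/4)(1+\epsilon/2)\le1+\epsilon$.

At an accurate step, (a) applies to all of $K$, which gives $K\subseteq\mathcal S^\to_{(1+\epsilon)L}(P_t)$. Such a step is an exploration step only if $\mathcal S^\to_L(P_t)\not\subseteq K$. Take a sequence from Definition 1 that leaves $K$, and let $x$ be its first state outside $K$. Some policy on $K$ reaches $x$ in expected time at most $L$. Hence some pair in $K\times\mathcal A$ leads to $x$ with probability at least $1/L$. If $x$ were in $\mathcal X$, then Lemma 1 with $Q=P_t$ and $P=\hat P$ would show that step 2 appends $x$ to $K$. ∎

### 4.2 Bounding the number of rounds

In Sections 4.2–4.4 we fix an epoch with $|\mathcal X|=k$. Let $F'$ be one plus the number of changes inside it.

**Lemma 3.** *Let $i$ be a pair whose action is not RESET, and let $n\le T$. If $\rho(p,\hat P(\cdot\mid i))^2>1/n$, then $\operatorname{Aff}(p^{\otimes n},\mu_i^n)<15/16$.*

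*Proof.* Suppose not, and write $\hat p=\hat P(\cdot\mid i)$. Then $n$ is at most the value chosen in (1). Taking marginals cannot decrease the affinity, so $\operatorname{Aff}(\hat p^{\otimes n},\mu_i^n)\ge15/16$ as well. Since $\sqrt{1-\operatorname{Aff}}$ is a metric, we get $\operatorname{Aff}(p,\hat p)^n\ge3/4$. Therefore
$$\rho(p,\hat p)^2\le\sum_y\big(\sqrt{p(y)}-\sqrt{\hat p(y)}\big)^2=2\big(1-\operatorname{Aff}(p,\hat p)\big)\le\frac{2\ln(4/3)}n<\frac1n,$$
a contradiction. ∎

**Lemma 4.** *The epoch has $R=\tilde O(d(F'+k^2A))$ rounds.*

*Proof.* Let $y_1,y_2,\dots$ be the records given to the forecaster, taken at pairs $i_u$ and at increasing times $t(u)$. Let $M$ be their probability under the forecaster's model, divided by $\prod_uP_{t(u)}(y_u\mid i_u)$.

We first bound $M$ from below. Round the coefficients in (4) to a grid point $\theta'$. The combination of $h^*$ with coefficients $\theta'$ is within $2d\zeta$ of $P_t$ in every entry. The unnormalized entries of $Q_{h^*,\theta'}$ thus lie between $P_t$ and $P_t+4d\zeta$, so
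$$Q_{h^*,\theta'}\ge\frac{P_t}{1+4d(k+1)\zeta}\ge\frac{P_t}{1+1/T}.$$
Consider the single path of the model that uses $h^*$, follows these coefficients, and redraws only after changes. It gives
$$M\ge\nu(h^*)\,\big(T(3/\zeta)^d\big)^{-F'}\,(1-1/T)^T(1+1/T)^{-T}.$$
Hence $\ln(1/M)\le\tilde O(d(F'+k^2A))$ at all times.

For the upper bound we use the standard Hellinger supermartingale. Call a round *useful* if it ends with a clean trial of some stream $j$ that supplies $n=16\cdot2^j$ records at a pair $i$ with $\rho(P_t(\cdot\mid i),\hat P(\cdot\mid i))^2>1/n$. In each trial, reveal the values of the spare records last. At that point their times are known, and so is whether the round is useful. The values are independent, with laws $P_{t(u)}(\cdot\mid i)$.

Supplying them multiplies $\sqrt M$ by a factor whose conditional mean is the affinity between their joint law and $\mu_i^n$. This mean is at most $1$. In a useful round it is below $15/16$, by Lemma 3. So $\sqrt M\,(16/15)^{\#\text{useful rounds}}$ is a nonnegative supermartingale, and it stays below $e^\iota$ with probability at least $1-e^{-\iota}$. It follows that there are $\tilde O(d(F'+k^2A))$ useful rounds.

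Now suppose a round ends with a guided hit in a clean trial of stream $j$. By (2), $\Delta_e>\frac14 2^{-j/2}$, that is, $\Delta_e^2>1/n$. The guided probe was valid. Applying (2) to it and to the spare probe shows that at least a fraction $(\frac12-\frac28)^2=\frac1{16}$ of the spare slots yield a record. This gives at least $4\iota2^j\ge n$ records, so the round is useful.

Every other round either contains a change or is the last round of the epoch. ∎

### 4.3 Analyzing the checklists and their weights

Call a test at state $s$ *live* at time $t$ if $\tau_{P_t}(s\mid\pi_s)\le2L$.

**Lemma 5.** *There is $m=O(d\ln(d/\eta))$ such that $|C(h^*)|\le m$ in every round. At every inaccurate step,*
$$\sum_{e\in C(h^*)\text{ live}}\Delta_e^2\ge\eta^2/64 .$$

*Proof.* For $h^*$ we have $\|v_e\|^2\le(d+1)/\eta^2$. Each kept test at least doubles $\det\Lambda$. Bounding the determinant through the trace, a checklist of length $n$ satisfies
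$$2^n\le\big(1+64n(d+1)/\eta^4\big)^{d+1}.$$
This proves the first claim.

At an inaccurate step, let $e^*$ be the first test in the scan with $\Delta_{e^*}>\eta$. By Lemma 2(a), $e^*$ and all earlier tests are live. If $e^*$ is kept, we are done.

Otherwise, let $C'$ be the set of tests kept before $e^*$, and let $\Lambda$ be the matrix at that moment. With $\theta$ from (4), put
$$z_e=\langle v_e,(\theta,1)\rangle,\qquad r_e=\frac{P_t(E\mid i)-\hat P(E\mid i)}{\sqrt{\hat P(E\mid i)}+\eta}.$$
The rounding of $h^*$ gives $|z_e-r_e|\le d(k+1)\zeta/\eta\le\eta/(16\sqrt m)$.

Write $p=P_t(E\mid i)$ and $\hat p=\hat P(E\mid i)$. Then
$$|r_e|=\Delta_e\,\frac{\sqrt p+\sqrt{\hat p}}{\sqrt{\hat p}+\eta}.$$
For $e\in C'$ we have $\sqrt p\le\sqrt{\hat p}+\eta$, so $|r_e|\le2\Delta_e$. For $e^*$ we have $\sqrt p+\sqrt{\hat p}\ge\max\{\sqrt{\hat p},\eta\}$, so $|r_{e^*}|\ge\eta/2$.

Since $v_{e^*}^\top\Lambda^{-1}v_{e^*}\le1$, the Cauchy–Schwarz inequality gives
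$$z_{e^*}^2\le(\theta,1)^\top\Lambda\,(\theta,1)\le\frac{\eta^2}{64}+\sum_{e\in C'}z_e^2 .$$
Taking square roots and using the triangle inequality,
$$\frac\eta2-\frac\eta{16}\le\frac\eta8+2\Big(\sum_{e\in C'}\Delta_e^2\Big)^{1/2}+\frac\eta{16}.$$
This rearranges to the second claim. ∎

For a clean trial of stream $j$, let $g(h)$ be the probability that a uniformly chosen test of $C(h)$ is hit by a probe of scale $2^j$ at its pair.

**Lemma 6.** *For every stream $j$, the sum of $g(h^*)$ over its completed clean trials in the epoch is $\tilde O(d(F'+k^3A^2))$.*

*Proof.* Let $\bar w$ denote the normalized weights before a trial. All sums are over the completed trials of the stream. Compare the final weight of $h^*$ with the final total weight, and use $\xi\ln2\le\ln(1+\xi)\le\xi$ on $[0,1]$. This gives
$$\ln2\sum\xi(h^*)\le\ln\frac1{\nu(h^*)}+\sum\langle\bar w,\xi\rangle.\tag{5}$$

In a clean trial, $\xi(h)$ has conditional mean $g(h)/(kA)$, and the guided probe hits with probability $\langle\bar w,g\rangle$. Each guided hit ends a round, so (3) gives
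$$\sum_{\text{clean}}\langle\bar w,g\rangle\le2R+2\iota .$$
At most $F'$ trials are not clean. In those, $\xi(h)$ has conditional mean at most $1/(kA)$, because $i'$ is uniform. The conditional means of $\langle\bar w,\xi\rangle$ therefore sum to at most $(2R+2\iota+F')/(kA)$.

Applying (3) to both sums in (5) and multiplying by $kA$, we obtain
$$\sum_{\text{clean}}g(h^*)=O\Big(R+F'+kA\Big(\iota+\ln\frac1{\nu(h^*)}\Big)\Big).$$
Lemma 4 completes the proof. ∎

### 4.4 Bounding the inaccurate steps in a single epoch

Cut the epoch at all changes and at all ends of rounds. This gives at most $R+F'$ *pieces*. On each piece, $P_t$, $\hat P$, $K$ and the policies are constant.

**Lemma 7.** *There is $W=\tilde O(d^2L^2/\epsilon^2)$, independent of the epoch, such that the epoch has at most $W(F'+k^3A^2)$ inaccurate steps.*

*Proof.* Within a round, the trials of stream $j$ occupy consecutive windows of $2^j\ell$ steps, where $\ell=192\,\iota(J+2)H=\tilde O(L)$. Let $j^*$ be the least integer with $2^{j^*}\ge128m/\eta^2$. Pieces shorter than $4\cdot2^{j^*}\ell$ contain $O((R+F')m\ell/\eta^2)$ steps in total.

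Consider an inaccurate piece of length $n\ge4\cdot2^{j^*}\ell$. Its existence implies $j^*\le J$. For each $j\le j^*$, the piece contains at least $n/(2^{j+1}\ell)$ completed clean trials of stream $j$.

Let $m_j$ be the number of live tests in $C(h^*)$ with $\Delta_e^2\ge2^{-j}$. By (2), a probe of scale $2^j$ hits such a test with probability at least $1-4e^{-\iota}\ge1/2$. So $g(h^*)\ge m_j/(2m)$ in each of these trials.

Every live test of $C(h^*)$ with $\Delta_e^2\ge2^{-j^*}$ contributes at least $\Delta_e^2/2$ to $\sum_{j\le j^*}2^{-j}m_j$. By Lemma 5,
$$\sum_{j\le j^*}2^{-j}m_j\ge\frac12\Big(\frac{\eta^2}{64}-m2^{-j^*}\Big)\ge\frac{\eta^2}{256}.$$
Thus the piece contributes at least $n\eta^2/(1024\,m\ell)$ to the sum of $g(h^*)$ over all streams. By Lemma 6, the long inaccurate pieces have total length
$$\frac{m\ell}{\eta^2}\cdot\tilde O\big(d(F'+k^3A^2)\big).$$
By Lemma 4, the short pieces obey the same bound. Finally, $m\ell/\eta^2=\tilde O(dL^2/\epsilon^2)$. ∎

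### 4.5 Proof of Theorem 1

If $\mathcal X\supseteq\mathcal U$ is fixed, there is a single epoch, and by Lemma 2(b) every exploration step is inaccurate. Lemma 7 then gives the second bound.

For the first bound, let $\kappa$ be the final size of $\mathcal X$, and put $\Phi=F+\kappa^4A^2$. We may take $W\ge dL^2$. The values $F'$ of the epochs sum to at most $F+\kappa$. By Lemmas 4 and 7, there are in total $\tilde O(d\Phi)$ pieces and $O(W\Phi)$ inaccurate steps.

Define
$$\mathcal V=\{x: P_t(x\mid i)\ge1/(16L)\text{ for some }t\le T,\ i\in\mathcal U\times\mathcal A\}.$$
By (4), $P_t\le\sum_lP_{t_l}$ entrywise, and each row of the right side has mass $d$. Hence $|\mathcal V|\le16LdSA$.

**Reports outside $\mathcal V$.** Consider a clean scout trial in an accurate piece. Its pair $i$ lies in $\mathcal U\times\mathcal A$ by Lemma 2(b). Greedily partition the states outside $\mathcal V$ into at most $16L+1$ groups, each of $P_t(\cdot\mid i)$-mass at most $1/(8L)$. If the probe is valid, then by (2) each group has empirical mass at most
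$$\Big(\frac1{\sqrt{8L}}+\frac1{4\sqrt L}\Big)^2<\frac1{2L}.$$
So the trial can report only a state of $\mathcal V$. Every other scout trial contains a change or an inaccurate step. Therefore
$$\#\{\text{reports of states outside }\mathcal V\}=O(W\Phi).\tag{6}$$

**Accurate exploration steps.** Consider a piece that consists of such steps, and a scout trial inside it. Since $|K|\le S$, the scout selects the pair from Lemma 2(b) with probability at least $1/(SA)$. If it does, and if (2) holds for this probe, then the probe is valid and $\tilde p(x)\ge9/(16L)$. So the trial reports a state of $\mathcal V$ with conditional probability at least $1/(2SA)$.

No counter exceeds $\kappa^4$, so there are at most $|\mathcal V|\kappa^4$ such reports. By (3), there are $O(SA(|\mathcal V|\kappa^4+\iota))$ such trials. Each occupies a window of $\tilde O(L^2)$ steps, and each piece has at most two incomplete windows. Put $Y=dLS^2A^2$. Adding the inaccurate steps, the total number of exploration steps is
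$$\tilde O\big(W(F+Y\kappa^4)\big).\tag{7}$$

**The size of $\mathcal X$.** Let $C$ be a large absolute constant. If $\kappa\le CWY$, then (7) is $\tilde O(WF+(WY)^5)$, as claimed.

Otherwise $\kappa\ge4|\mathcal V|+4$. Then at least $\kappa/4$ states outside $\mathcal V$ were added while $|\mathcal X|\ge\kappa/2$, and each of them was reported at least $(\kappa/2)^4$ times. By (6),
$$\kappa^5=O(WF+WA^2\kappa^4).$$
Since $\kappa>CWA^2$, the last term is absorbed into the left side when $C$ is large. So $\kappa^5=O(WF)$, and $Y\kappa^4\le\kappa^5/(CW)=O(F)$. In this case (7) is $\tilde O(WF)$.

**Unknown horizon.** Run the algorithm successively with horizons $2^r$ and confidence parameters $\delta/(2r^2)$, for $r=1,2,\dots$. To analyze the run containing time $T$, freeze the kernel after time $T$, which affects no earlier step. Summing over the $O(\log T)$ runs preserves both bounds. ∎

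## 5 Proof of Theorem 2

### 5.1 The construction

Let $n=\lfloor L/8\rfloor\ge12$. A *track* consists of a deterministic path of $n$ steps from $s_0$ to a state $x_0$, followed by states $x_1,\dots,x_n$. At $x_l$ with $l<n$, an action other than RESET leads to $x_{l+1}$, except that with some *slip probability* it leads to $s_0$. All actions at the *goal* $x_n$ lead to $s_0$.

If all slip probabilities equal $p$, the optimal navigation time to the goal is
$$\tau(p)=n(1-p)^{-n}+\sum_{l=1}^n(1-p)^{-l}.$$
We have $\tau(1/(2n))\le4n<L$ and $\tau(3/n)\ge e^3n>L$. Choose $q\in(1/(2n),3/n)$ with $\tau(q)=L$, and put $q'=q+3\epsilon/n\le1/2$.

The first term of $\tau(q)$ is at least $L/2$, and it grows by a factor of at least $e^{3\epsilon}$ when $q$ is replaced by $q'$. So $\tau(q')>(1+\epsilon)L$. To avoid an exploration step, the learner must therefore include the goal in $K$ when every $x_l$ has an action with slip probability $q$. It must exclude the goal when all slip probabilities are $q'$.

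In either direction, the $\chi^2$-divergence between Bernoulli($q$) and Bernoulli($q'$) is at most
$$4n(q'-q)^2=36\epsilon^2/n.\tag{8}$$

### 5.2 Bounding the detection of rare changes

Use one track with $n$ actions besides RESET. In $P^0$, all slip probabilities are $q'$. For $u\in\{1,\dots,n\}^n$, the kernel $P^u$ lowers them to $q$ at the *secret pairs* $(x_l,u_l)$, $0\le l<n$.

Divide time into $F$ groups of $G$ blocks, each of $w$ steps. In each group, one *active* block is chosen uniformly and independently. The kernel is $P^u$ in active blocks and $P^0$ elsewhere. Write $\mathbb P_u$ for the resulting law, and $\mathbb P_0$ for the law when the kernel is always $P^0$.

A block is *claimed* if the goal belongs to $K$ during at least half of its steps. If more than $F$ blocks are claimed with $\mathbb P_0$-probability at least $1/2$, then the stationary environment causes $Fw/2$ exploration steps with that probability. This suffices for (a) and (b), with the values of $w$ chosen below. So we assume the opposite.

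For a number $v$, let $\mathcal G$ be the event that at most $F$ blocks are claimed and that no block contains more than $v$ uses of secret pairs.

**Lemma 8.** *Suppose that $\mathbb P_0(\mathcal G)\ge0.45$, $\gamma\ge\exp(36\epsilon^2v/n)$ and $G\ge400\gamma F$. Then some fixed choice of active blocks causes at least $Fw/4$ exploration steps with probability at least $1/4$.*

*Proof.* We use a truncated second-moment argument. Let $Z_b$ be the likelihood ratio of $P^u$ to $P^0$ for the first $\lfloor v\rfloor$ uses of secret pairs in block $b$. Under $\mathbb P_0$, given the past, $Z_b$ has mean $1$. By (8), its second moment is at most $\gamma$.

The average $\bar Z_f$ of the $Z_b$ in group $f$ thus has conditional mean $1$ and second moment at most $1+\gamma/G$. Hence $Z=\prod_f\bar Z_f$ satisfies $\mathbb E_0Z=1$ and $\mathbb E_0Z^2\le e^{1/400}$. On $\mathcal G$, $Z$ is the likelihood ratio of the learner's whole history. So
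$$\mathbb P_u(\mathcal G)=\mathbb E_0[Z\mathbf 1_{\mathcal G}]\ge0.45-\sqrt{e^{1/400}-1}>0.39 .$$

Let $N_c$ be the number of claimed active blocks, and let $f(b)$ be the group of block $b$. By the Cauchy–Schwarz inequality,
$$\mathbb E_u[N_c\mathbf 1_{\mathcal G}]=\frac1G\,\mathbb E_0\Big[\mathbf 1_{\mathcal G}\sum_{b\text{ claimed}}Z_b\prod_{f\ne f(b)}\bar Z_f\Big]\le\frac{\sqrt F\sqrt{FG\gamma e^{1/400}}}G\le0.051F .$$
By Markov's inequality, $\mathbb P_u(N_c<F/2)\ge0.39-0.102>1/4$. Each unclaimed active block contains at least $w/2$ exploration steps. Averaging over the choice of active blocks proves the lemma. ∎

### 5.3 Proofs of the three parts

**Part (a).** Take
$$\gamma=3,\quad G=1200F,\quad \beta=1+\ln(20FG),\quad w=\Big\lfloor\frac{n^2}{72\epsilon^2\beta}\Big\rfloor,\quad v=\frac{2\beta w}n .$$
Then $36\epsilon^2v/n\le1$. For small enough $c$, the assumption on $F$ gives $w\ge n$. Successive visits to $x_l$ are more than $n$ steps apart, so a block contains at most $2w/n$ of them.

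Draw $u$ uniformly and independently of the history under $\mathbb P_0$. Fix that history and a block. Let $X_l$ be $n/(2w)$ times the number of uses of $(x_l,u_l)$ in the block. The $X_l$ are independent and lie in $[0,1]$, and their means sum to at most $1/2$. So $\mathbb E\exp(\sum_lX_l)\le e$, and the block has more than $v$ uses with probability at most $e^{1-\beta}=1/(20FG)$.

By a union bound over the $FG$ blocks, some $u$ satisfies $\mathbb P_0(\mathcal G)\ge0.45$. Lemma 8 now gives $Fw/4$ exploration steps by time $T=FGw\le F^2L^2/\epsilon^2$. Since $\beta=O(\ln(2F))$, this proves (a).

**Part (b).** Take $F=1$, $v=w=\lceil4N\rceil$ and any $u$. The restriction on uses is then vacuous, so $\mathbb P_0(\mathcal G)\ge1/2$. Apply Lemma 8 with $G$ large enough.

**Part (c).** Attach $d$ tracks to $s_0$, entered by $d$ different actions. Let $P^{(l)}$ have slip probability $q$ on track $l$ and $q'$ on the other tracks. Use $F$ blocks of $w=\lceil nd/(288\epsilon^2)\rceil$ steps, with an independent uniform $l$ in each block.

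Fix a step, and condition on the history before its block. Compare the law of the block up to that step under $P^{(l)}$ with its law when all slip probabilities are $q'$. By (8), the Kullback–Leibler divergences of the latter from the former sum over $l$ to at most $36\epsilon^2(w-1)/n\le d/8$.

No set $K$ is adequate for two different values of $l$. By Pinsker's and Jensen's inequalities, the learner avoids an exploration step with probability at most $1/d+\sqrt{1/16}\le3/4$. So some fixed sequence of kernels causes at least $Fw/4$ exploration steps in expectation. ∎

## 6 Concluding remarks

We showed that an agent can learn how its environment changes, and that it then recovers from changes at an amortized cost independent of the size of the environment. Not knowing the possible changes does have a price. In the instances of Theorem 2(a), a learner who knows $u$ can repeat the secret route and compare its last $\tilde O(1/\epsilon^2)$ outcomes with the two possible success rates. That learner pays $\tilde O(L/\epsilon^2)$ per change, so the price is a factor of $L$, up to logarithms.

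Three limitations remain. The optimal cost per change lies between $L(L+d)/\epsilon^2$ and $d^2L^2/\epsilon^2$, up to logarithms, and we do not know its exact dependence on $d$. The additive term is a polynomial of high degree, and it involves all states that are ever incrementally reachable. Finally, LOOKOUT enumerates frames and tests, so its running time is exponential. Whether a computationally efficient learner can achieve a cost per change independent of $S$ and $A$ is open.

## Appendix I: Proof of Lemma 1

Let $V(s)$ be the expected time from $s$ to $g$ under $Q$ and $\pi$. Since RESET is available and $\pi$ is optimal, $0\le V\le2L+1\le b$, where $b=3L$. Put
$$\lambda=\frac{\epsilon}{20b},\qquad \phi(v)=v-\lambda v^2,\qquad U=\phi(V).$$
On $[0,b]$ we have $1-2\lambda b\le\phi'\le1$. In particular, $0\le U\le V$.

Fix $s\ne g$, and let $p$ and $q$ be the laws of the next state under $P$ and $Q$ when $\pi(s)$ is played. Then $\rho(p,q)\le\eta$. This also holds for $s\notin K$, where $p=q$. Since $\mathbb E_qV=V(s)-1$ and $\operatorname{Var}_qU\le\operatorname{Var}_qV$,
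$$\mathbb E_qU=\phi(V(s)-1)-\lambda\operatorname{Var}_qV\le U(s)-1+2\lambda b-\lambda\operatorname{Var}_qU.\tag{9}$$

Let $\bar u=\mathbb E_qU$. Define $E_x=\{U>x\}$ for $x\ge\bar u$, and $E_x=\{U\le x\}$ for $x<\bar u$. Then
$$\mathbb E_pU-\mathbb E_qU\le\int_0^b|p(E_x)-q(E_x)|\,dx\le\int_0^b\Big(2\eta\sqrt{q(E_x)}+\eta^2\Big)dx .$$
With $a_x=\lambda(|x-\bar u|+1)$, we have $2\eta\sqrt{q(E_x)}\le a_xq(E_x)+\eta^2/a_x$. Moreover,
$$\int_0^b|x-\bar u|\,q(E_x)\,dx=\frac{\operatorname{Var}_qU}2,\qquad\int_0^bq(E_x)\,dx=\mathbb E_q|U-\bar u|\le\frac{\operatorname{Var}_qU+1}2 .$$
Consequently,
$$\mathbb E_pU-\mathbb E_qU\le\lambda\operatorname{Var}_qU+\frac\lambda2+\eta^2\Big(b+\frac{2\ln(1+b)}\lambda\Big).\tag{10}$$

Adding (9) and (10) cancels the variance terms. By the choices of $\lambda$ and $\eta$,
$$\mathbb E_pU\le U(s)-1+\frac\epsilon{10}+\frac\epsilon{120}+\frac{123\,\epsilon}{1500}\le U(s)-\Big(1-\frac\epsilon5\Big).$$
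So under $P$, the nonnegative function $U$ decreases in expectation by at least $1-\epsilon/5$ per step until $g$ is reached. By optional stopping,
$$\tau_P(g\mid\pi)\le\frac{U(s_0)}{1-\epsilon/5}\le(1+\epsilon/4)\,\tau_Q(g\mid\pi).\qquad∎$$
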